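# Optimal risk under a computational budget: beyond the single-fit oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a risk can be reached with a given amount of computation, when data are plentiful and the function class is accessed through a solver whose cost is superlinear in the number of points. Oracle inequalities for budgeted model selection compete with one fit that consumes the whole budget. Using only the same solver, we beat this benchmark by a power of the budget for every bounded symmetric convex class with uniform entropy $\delta^{-q}$, $q<2$. This holds for linear losses and for smooth strongly convex losses. When the dual norm of the class has type 2, we determine the optimal rate up to logarithms. It is the classical entropy-integral rate, with the budget in place of the sample size and the cost of solving a problem of entropy size in place of the entropy.

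## 1 Introduction

A learner observes independent samples $z=(x,y)$ from a distribution $P$ and looks for a function $f$ in a class $\mathcal F$ with small risk
$$R(f)=\mathbb E\,\ell(y,f(x)).$$
Write $R^*=\inf_{f\in\mathcal F}R(f)$. Classical theory bounds the excess risk $R(f)-R^*$ in terms of the sample size and the metric entropy of $\mathcal F$.

Agarwal, Bartlett and Duchi [1] proposed to measure it against a computational budget $T$ instead. In their framework each class comes with an algorithm that can process $n(T)$ samples within the budget. Their procedures compete, up to logarithms, with an oracle that knows the best class in a nested hierarchy and spends everything on one run for that class. They close by hoping that, in much greater generality, additional data lower the risk even when computation is held fixed.

That question concerns $n(T)$, which [1] takes as given. Suppose that empirical risk minimization on $m$ points costs $C(m)=m^a$, with $a>1$. One fit then uses $T^{1/a}$ samples. Can the same solver extract more from the budget, and how much more?

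We answer this for symmetric convex classes, such as norm balls, with entropy $H(\delta)\asymp\delta^{-q}$ and $0<q<2$. The table gives the excess risk up to logarithms when the dual norm has type 2. This condition covers kernel balls, many Sobolev balls and, up to a logarithm, convex hulls of VC classes.

| Loss | $n$ samples | One fit, budget $T$ | Optimal, budget $T$ |
|---|---|---|---|
| Linear | $n^{-1/2}$ | $T^{-1/(2a)}$ | $T^{-1/\max\{2,\ aq\}}$ |
| Squared | $n^{-2/(2+q)}$ | $T^{-2/(a(2+q))}$ | $T^{-1/\max\{1+aq/2,\ aq\}}$ |

The rates in the last column solve
$$\varepsilon\sqrt T\ \asymp\ \int_\varepsilon^{D}\sqrt{C(H(\delta))}\,d\delta, \tag{1}$$
with $D=1$ for linear losses and $D=\sqrt\varepsilon$ for the squared loss. With $n$ for $T$ and $H$ for $C\circ H$, these are Dudley's bound and the rate equation of Birgé and Massart [2].

Our upper bounds assume nothing about the design and allow misspecification. The learners return members of $\mathcal F$ and use the usual number of samples, up to logarithms. Without type 2 we still improve on one fit by a power of $T$, although our exponents then do not always match the lower bounds.

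Tradeoffs between data and time are known for stochastic gradient methods [4, 15] and for convex relaxations [5]. For kernel ridge regression, averaging small fits preserves the minimax rate under conditions on the eigenfunctions [22]. A recent preprint [23] accelerates learning algorithms by random sampling.

The closest methods are merge-and-reduce [6] and Compress++ [17], which was applied to kernel regression in [10]. Compress++ takes a sub-Gaussian halving routine of cost $n^a$ and thins $n$ points to $\sqrt n$ at cost about $n^{\max\{1,a/2\}}$, with uniform guarantees over kernel balls. We borrow from it the use of growing batches whose errors cancel. Our basic step adapts the Gaussian partial colorings of Rothvoss [14] and Eldan and Singh [8].

We add three things. First, the learning solver itself supplies the coloring, for any symmetric convex class, in one call whose size is the entropy. Second, it also supplies the curvature information needed for fast rates. Third, the resulting costs are necessary. Oracle lower bounds such as [11] count calls, whereas ours depend on how large the calls are.

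Section 2 treats linear losses and model selection, Section 3 gives fast rates, and Section 4 proves the lower bounds. The appendices contain the proofs of the auxiliary results.

## 2 Learning with a linear loss

In this section $\ell(y,t)=yt$ with $|y|\le1$. Up to an affine change, this includes the hinge loss for predictions in $[-1,1]$ and the cost-weighted error of a randomized classifier.

### 2.1 Assumptions

**Assumption A.** The class $\mathcal F\subset[-1,1]^{\mathcal X}$ is convex, $\mathcal F=-\mathcal F$, and its restrictions to finite sets are closed. There are $A\ge1$ and $q\in(0,2)$ such that, for every finitely supported probability measure $Q$ and every $\delta\in(0,1]$, the class contains a $\delta$-net in $L_2(Q)$ of size at most $e^{H(\delta)}$, where $H(\delta)=A\delta^{-q}$.

**Assumption B.** Given points $x_1,\dots,x_m$ and convex functions $\phi_i:\mathbb R\to\mathbb R$, a solver returns a minimizer of $\sum_i\phi_i(f(x_i))$ over $\mathcal F$, together with its values at these points. The call costs $C(m)=m^a$, where $a>1$. Evaluating the returned function at another point costs $C(m)/m$. Drawing a sample, generating a random number, evaluating $\ell'$, and an arithmetic operation each cost one unit.

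Our algorithms use only linear, quadratic and Huber functions $\phi_i$. Their guarantees remain valid if evaluation is cheaper.

For a finitely supported signed measure $\rho$, write $\|\rho\|=\sup_{f\in\mathcal F}|\rho(f)|$. The next assumption is optional.

**Assumption C (type 2).** There is $\tau\ge1$ such that, for all such measures $\rho_1,\dots,\rho_N$ and independent random signs $\epsilon_b$,
$$\mathbb E\Big\|\sum_b\epsilon_b\rho_b\Big\|\le\tau\Big(\sum_b\|\rho_b\|^2\Big)^{1/2}.$$

We apply it only to measures supported on a common sample, so $\tau$ may depend on the sample size. Put $s=1-q/2$ and define
$$(\kappa,p)=\begin{cases}(s,\ aq)&\text{under Assumption C},\\ (s^2,\ aq+qs)&\text{otherwise, in which case we set }\tau=1.\end{cases}$$
In both cases $p=q(a-1)+2-2\kappa$. The letter $K$ denotes constants depending only on $A,q,a$ and, in Section 3, the curvature $\alpha$. We assume throughout that suprema are measurable.

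### 2.2 Some examples

**Example 1 (Smoothness classes).** A suitably scaled ball of functions on $[0,1]^d$ with $k$ derivatives in $L_u$, where $k>\max\{d/u,d/2\}$, has entropy exponent $q=d/k$ [3]. For $1<u\le2$ its dual norm is a quotient of an $L_{u'}$ norm with $2\le u'<\infty$, so Assumption C holds. Every kernel ball has $\tau=1$. Hölder balls are covered by our results without Assumption C.

**Example 2 (Ensembles).** Let $\mathcal F$ be the symmetric convex hull of a binary class of VC dimension $v$. Then $q=2v/(v+1)$ [20, Theorem 2.6.9]. Sauer's lemma and the maximal inequality for random signs give $\tau=O(\sqrt{v\log n})$ on $n$ points. This covers ensembles of trees of bounded size and two-layer threshold networks whose output weights have bounded $\ell_1$ norm.

### 2.3 The compression algorithm

The basic step asks the solver to fit pure noise. Fix $\delta\in(0,1]$, a batch of $m=\lceil20H(\delta)\rceil$ points, and multipliers $u_i\in[-1,1]$. Let $\Psi$ be the Huber function with derivative
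$$\psi(t)=\max\{-1,\min\{1,t/(4\delta)\}\}.$$
Draw $\xi\sim N(0,(32\delta)^2I_m)$ and compute
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_i\Psi(\xi_i-u_if(x_i)),\qquad \chi_i=\psi(\xi_i-u_i\hat f(x_i)). \tag{2}$$

The class is too small to fit the noise, so many $\chi_i$ equal $\pm1$. Optimality of $\hat f$ makes $\chi$ nearly orthogonal to every vector $(u_if(x_i))_i$. Moving the sample weights along $\chi$ therefore removes points while barely changing any empirical risk.

> **Algorithm 1 (Compression).**
> *Input:* $\mu(f)=n^{-1}\sum_iy_if(x_i)$ with $|y_i|\le1$, and scales $1\ge\delta_1\ge\delta_2\ge\dots>0$.
>
> 1. Set $w_i=1/n$, $n_j=n2^{-j}$ and $m_j=\lceil20H(\delta_j)\rceil$. Let $J$ be the largest $j$ with $m_j\le n_j$, or $0$ if there is none.
> 2. In phase $j=1,\dots,J$, call $i$ *active* if $0<w_i<1/n_j$. While at least $m_j$ indices are active, perform a *round*:
>    - Form as many disjoint batches of $m_j$ active indices as possible.
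>    - In each batch set $d_i=\min\{w_i,1/n_j-w_i\}$, and compute (2) at scale $\delta_j$ with $u_i=n_jd_iy_i$ and fresh noise.
>    - Replace $w_i$ by $w_i+d_i\chi_i$.
> 3. If more than $4n_J$ weights are nonzero, restart. Otherwise return $\nu(f)=\sum_iw_iy_if(x_i)$.

The learner compresses its sample and makes one more call to minimize $\nu(f)$ over $\mathcal F$.

### 2.4 Main result and some consequences

**Theorem 1.** *Let Assumptions A and B hold, and suppose $p\ne2$. For every $n\ge2$ there are explicit scales for which this learner uses $n$ samples and, for every $P$, returns $\hat f\in\mathcal F$ with*
$$\mathbb E R(\hat f)-R^*\le\frac{K\tau}{\sqrt n},\qquad \mathbb E[\mathrm{cost}]\le K\,n^{\max\{1,\,p/2\}}.$$
*If $p=2$, both bounds hold with an extra factor $\log n$.*

**Remarks.**

(a) With expected budget $T$ the rate is $T^{-1/\max\{2,p\}}$. Since $\max\{2,p\}<2a$, this always improves on the single-fit rate $T^{-1/(2a)}$.

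(b) Under Assumption C with fixed $\tau$ and $aq\neq2$, accuracy $\varepsilon$ costs $O(\varepsilon^{-2}+C(H(\varepsilon)))$. This is the cost of reading the data and solving one problem on $H(\varepsilon)$ points.

(c) Dropping Assumption C raises $p$ by at most $1/2$. Whenever $p<2$, the learner runs in linear time. For a cubic solver and any class with $q=1/2$, the rate improves from $T^{-1/6}$ to $T^{-1/2}$.

(d) Stopping at ten times the cost bound gives a hard budget. By Markov's inequality, the excess risk is then at most ten times its bound with probability at least $4/5$.

The coarse grid of [1] carries the improvement over to model selection. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ satisfy Assumptions A and B, each with its own parameters and with $p_i\neq 2$. Let
$$\gamma_i(T)=K_i\tau_iT^{-1/\max\{2,p_i\}},\qquad K_i\ge 1,$$
be the bound of Theorem 1 at expected cost $T$. As in [1], suppose that $\gamma_i(T)$ increases to infinity with $i$.

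**Corollary 1.** *For $T\ge4$ there is a procedure of expected cost $O(T)$ with*
$$\mathbb E R(\hat f)\le\min_i\big\{R_i^*+10\,\gamma_i(T/\log^2T)\big\}+2/T.$$

For each fixed class, this penalty is smaller by a power of $T$ than that of an oracle that spends the entire budget on one call to the solver for that class.

### 2.5 Proofs

The following two lemmas are proved in Appendix A. For a batch, write $\rho(f)=\sum_i\chi_iu_if(x_i)$.

**Lemma 1.** *The vector $\chi$ in (2) is an odd function of $\xi$, and:*

1. *$\mathbb E\,\#\{i:|\chi_i|=1\}\ge m/4$;*
2. *$\mathbb E\|\rho\|^2\le(32\delta m)^2$;*
3. *$\mathbb E\exp\langle\chi,v\rangle\le\exp(32\|v\|_2^2)$ for all $v\in\mathbb R^m$.*

**Lemma 2.** *For independent batches at scale $\delta$ containing $k$ points in total,*
$$\mathbb E\Big\|\sum_b\rho_b\Big\|\le K\min\{\delta k,\ \tau\delta^\kappa\sqrt k\}.$$

They give the following guarantee, in which the cost includes one solver call on the support of $\nu$.

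**Proposition 1.** *Algorithm 1 can be run with either of these guarantees.*

*(a) If $p\ne2$ and $\varepsilon=n^{-1/2}$, then $\mathbb E\|\mu-\nu\|\le K\tau\varepsilon$ at expected cost at most $K(n+\varepsilon^{-p})$.*

*(b) If $n\le N\le\varepsilon^{-2}$, then $\mathbb E\|\mu-\nu\|\le K\tau\varepsilon\log(2N)$, the support of $\nu$ has at most $K\varepsilon^{-q}$ points, and the expected cost is at most*
$$K\log(2N)\min\Big\{N\varepsilon^{-q(a-1)},\ \ \varepsilon^{-p}+N(N\varepsilon^2)^{-q(a-1)/(2\kappa)}\Big\}.$$

*Proof.* Consider one attempt, without restarting. Each weight is a bounded martingale, so $\mathbb E\sum_iw_i=1$ after every phase. At the end of phase $j$, all but fewer than $m_j$ of the nonzero weights equal $1/n_j$. The expected support size is then at most $n_j+m_j\le2n_j$. Hence phase $j$ starts with at most $4n_j$ active indices in expectation.

For each index in a batch, one of the values $\chi_i=\pm1$ makes it inactive. By symmetry and Lemma 1, a batch deactivates at least $m_j/8$ indices in expectation. The batches contain at least half of the active indices. Thus the expected number of indices processed in round $t=0,1,\dots$ is at most $4n_j(15/16)^t$.

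A round changes the weighted measure by $n_j^{-1}\sum_b\rho_b$. Sum over rounds, using Lemma 2 conditionally and Jensen's inequality. The expected error and cost of phase $j$ are at most $Ke_j$ and $Kc_j$, where
$$e_j=\min\{\delta_j,\ \tau\delta_j^\kappa n_j^{-1/2}\},\qquad c_j=n_j\delta_j^{-q(a-1)}.$$

An attempt is accepted with probability at least $1/2$, so restarting at most doubles both expectations. The final support has at most $4n_J=8n_{J+1}<8m_{J+1}$ points, and a call on it costs at most $Kc_{J+1}$. It remains to bound $\sum_{j\le J}e_j$ and $\sum_{j\le J+1}c_j$.

*(a), $p<2$.* Here $q(a-1)<2\kappa$. Choose $1/(2\kappa)<\beta<1/(q(a-1))$ and $\delta_j=2^{-\beta j}$. Then
$$e_j\le\tau n^{-1/2}2^{-(\beta\kappa-1/2)j},\qquad c_j=n2^{-(1-\beta q(a-1))j},$$
and both series are geometric.

*(a), $p>2$.* Choose $0<\beta'<1/(q(a-1))<\beta<1/(2\kappa)$, and put $t_j=n_j\varepsilon^{2-2\kappa}\le\varepsilon^{-2\kappa}$. If $t_j\ge1$, take $\delta_j=\varepsilon t_j^\beta\le1$. Then
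$$e_j\le\tau\varepsilon t_j^{\beta\kappa-1/2},\qquad c_j=\varepsilon^{-p}t_j^{1-\beta q(a-1)},$$
and both exponents of $t_j$ are negative. If $t_j<1$, take $\delta_j=\varepsilon t_j^{\beta'}$. Then $e_j\le\varepsilon t_j^{\beta'}$ and $c_j=\varepsilon^{-p}t_j^{1-\beta'q(a-1)}$, and both exponents are positive. Since $t_j$ halves at each step, the sums are at most $K\tau\varepsilon$ and $K\varepsilon^{-p}$.

*(b).* Take $\delta_j=\max\{\varepsilon,(n_j\varepsilon^2)^{1/(2\kappa)}\}$. Then $e_j\le\tau\varepsilon$, $m_j\le K\varepsilon^{-q}$ and $c_j\le N\varepsilon^{-q(a-1)}$. As a function of $n_j$, the cost $c_j$ increases up to $n_j=\varepsilon^{2\kappa-2}$, where it equals $\varepsilon^{-p}$. Beyond that point it equals the monotone function $n_j(n_j\varepsilon^2)^{-q(a-1)/(2\kappa)}$. This gives the second bound on $c_j$. Finally, $J+1\le\log_2(2N)$. ∎

**Proof of Theorem 1.** Symmetrization, contraction and Dudley's bound give $\mathbb E\sup_f|\mu(f)-R(f)|\le K/\sqrt n$. Also
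$$R(\hat f)-R^*\le2\sup_{f\in\mathcal F}|\nu(f)-R(f)|. \tag{3}$$
Apply Proposition 1(a). If $p=2$, apply part (b) with $N=n=\varepsilon^{-2}$. ∎

**Proof of Corollary 1.** Write $\gamma_i=\gamma_i(T/\log^2T)$. For $k=0,\dots,\lceil\log_2T\rceil$, put into the grid the largest $i$ with $\gamma_i\le2^{-k}$, if one exists. Each $i$ with $\gamma_i\le1$ has a grid index $j\ge i$ with $\gamma_j\le2\gamma_i$. For other $i$ the claimed bound is trivial, and if the grid is empty we return $0$.

The proof above bounds the expectation of the right side of (3) by $\gamma_j$. So a run on class $j$ has $|\nu(\hat f)-R_j^*|\le2\gamma_j$ with probability at least $3/4$. Let $M_j$ be the median of $\nu(\hat f)$ over $O(\log T)$ independent runs. With probability at least $1-1/T$, we have $|M_j-R_j^*|\le2\gamma_j$ throughout the grid.

Choose $\hat\jmath$ to minimize $M_j+3\gamma_j$, and return the output of a fresh run on that class. On this event its conditional expected risk is at most
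$$R^*_{\hat\jmath}+\gamma_{\hat\jmath}\le M_j+3\gamma_j\le R_j^*+5\gamma_j\le R_i^*+10\gamma_i.$$
The complementary event contributes at most $2/T$. ∎

## 3 Fast rates

### 3.1 Assumption and examples

**Assumption D.** For every $y$, the function $\ell(y,\cdot)$ satisfies $|\ell'|\le1$ and $0<\alpha\le\ell''\le1$ on $[-1,1]$.

After rescaling, this covers the squared, logistic and exponential losses with bounded labels. Below, $\widetilde O$ hides powers of the logarithm of the inverse accuracy, and $Ph$ denotes the expectation of $h$.

### 3.2 Algorithm and risk bound

Algorithm 1 compresses gradients. We also need a small set of points that controls the $L_2(P)$ norm on $\mathcal F$. Put
$$r=\min\{1,q/(2-q)\},$$
and note that $r\le q$.

**Proposition 2.** *Let Assumptions A and B hold and let $\eta\in(0,1]$. With $\widetilde O(1/\eta)$ samples and cost $\widetilde O(\eta^{-1-r(a-1)})$, one can construct a nonnegative measure $Q$ on $\widetilde O(\eta^{-r})$ points such that $\mathbb E\,Qh=Ph$ for every bounded function $h$ of $x$, and*
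$$\mathbb E\,\Delta(Q)\le\eta,\qquad \Delta(Q):=\sup_{h\in\mathcal F}\{Ph^2-4Qh^2\}.$$

We call $Q$ an $\eta$-*sketch*. It serves as a preconditioner, in the spirit of [16]. Sketches also give cheap approximations of the current iterate, which is too expensive to evaluate on the whole sample. We combine these approximations as in multilevel Monte Carlo [9].

> **Algorithm 2.**
> *Input:* $\varepsilon=2^{-k_*}$ with $k_*\ge1$. Set $\eta_k=2^{-k}$, $N_k=\lceil\varepsilon^{-1-q/2}\eta_k^{q/2}\rceil$ and $f_0=0$.
>
> Perform $\lceil(9/\alpha)\log(1/\varepsilon)\rceil$ iterations $t=0,1,\dots$, using fresh data at every step, and return the last iterate.
>
> 1. Set $g_0=0$. For $k=1,\dots,k_*$, draw an $\eta_k$-sketch $Q_k$ and compute $g_k\in\arg\min_{g\in\mathcal F}Q_k(g-f_t)^2$.
> 2. Put $d_0(z)=\ell'(y,0)$ and $d_k(z)=\ell'(y,g_k(x))-\ell'(y,g_{k-1}(x))$.
> 3. For $k=0,\dots,k_*$, draw $N_k$ samples and form $\mu_k(h)=N_k^{-1}\sum_id_k(z_i)h(x_i)$. Compress $\mu_k/2$ to $\nu_k/2$ by Proposition 1(b), with accuracy $\varepsilon$ and $N=N_0$. Put $\nu=\sum_k\nu_k$.
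> 4. Draw an $\varepsilon$-sketch $Q$ and compute $f_{t+1}\in\arg\min_{f\in\mathcal F}\{\nu(f)+4Q(f-f_t)^2\}$.

**Theorem 2.** *Under Assumptions A, B and D, Algorithm 2 uses $\widetilde O(\varepsilon^{-1-q/2})$ samples and, for every $P$, returns $\hat f\in\mathcal F$ with*
$$\mathbb E R(\hat f)-R^*\le K\tau\,\varepsilon\log^2(1/\varepsilon).$$
*Under Assumption C its expected cost is*
$$\widetilde O\big(\varepsilon^{-1-aq/2}+\varepsilon^{-aq}\big).$$
*Without Assumption C it is $\widetilde O(\varepsilon^{-1-q/2-q(a-1)})$.*

One fit on $\varepsilon^{-1-q/2}$ points costs $\varepsilon^{-a(1+q/2)}$. Both bounds have a strictly smaller exponent for every $a>1$ and $q<2$.

### 3.3 Proof of Theorem 2

Proposition 2 and the next lemma are proved in Appendix B. Let $P_N$ be the empirical measure of $N$ samples.

**Lemma 3.** *If $|d(z)|\le2$ and $c,\delta\in(0,1]$, then*
$$\mathbb E\sup_{h\in\mathcal F}\big\{|(P_N-P)(dh)|-cPh^2\big\}\le\frac Kc\Big(\frac{\delta^{-q}}N+\delta^2Pd^2\Big).$$

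**Gradient error.** Condition on $f_t$, and define
$$G(h)=P[\ell'(y,f_t)h],\qquad Z=\sup_{h\in\mathcal F}\{|G(h)-\nu(h)|-Ph^2\}.$$
For $k\ge1$ we have $Q_k(g_k-f_t)^2=0$, because $f_t\in\mathcal F$. Since $(g_k-f_t)/2\in\mathcal F$, Proposition 2 gives $\mathbb E P(g_k-f_t)^2\le4\eta_k$. This also holds for $k=0$. Hence $\mathbb E Pd_k^2\le24\eta_k$ for all $k$. Now decompose
$$G(h)-\nu(h)=P\big[(\ell'(y,f_t)-\ell'(y,g_{k_*}))h\big]+\sum_k\big(P(d_kh)-\mu_k(h)\big)+\sum_k(\mu_k-\nu_k)(h).$$

Let $c=1/(k_*+2)$. The first term is at most $cPh^2+P(f_t-g_{k_*})^2/(4c)$ in absolute value. Apply Lemma 3 to the $k$th term of the first sum, with $\delta^2=\varepsilon/\eta_k$. Then $\delta^{-q}/N_k\le\varepsilon$ and $\delta^2\mathbb E Pd_k^2\le24\varepsilon$. Proposition 1(b) controls the second sum. Altogether,
$$\mathbb EZ\le K\tau\varepsilon\log^2(1/\varepsilon).$$

**Contraction.** Every $h\in2\mathcal F$ satisfies
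$$|G(h)-\nu(h)|\le2Z+\tfrac12Ph^2,\qquad Ph^2\le4Qh^2+4\Delta(Q).$$
Fix any $f^*\in\mathcal F$. Put $\theta=\alpha/9$, $h=f_{t+1}-f_t$ and $h'=\theta(f^*-f_t)$. Smoothness and the definition of $f_{t+1}$ give
$$\begin{aligned}R(f_{t+1})-R(f_t)&\le G(h)+\tfrac12Ph^2\\&\le\nu(h)+4Qh^2+2Z+4\Delta(Q)\\&\le\nu(h')+4Qh'^2+2Z+4\Delta(Q)\\&\le G(h')+\tfrac12Ph'^2+4Qh'^2+4Z+4\Delta(Q).\end{aligned}$$
Since $Q$ is unbiased, the first three terms of the last line have conditional expectation
$$\theta\Big(G(f^*-f_t)+\frac\alpha2P(f^*-f_t)^2\Big)\le\theta\big(R(f^*)-R(f_t)\big),$$
by strong convexity. Taking the infimum over $f^*$,
$$\mathbb E R(f_{t+1})-R^*\le(1-\theta)\big(\mathbb E R(f_t)-R^*\big)+K\tau\varepsilon\log^2(1/\varepsilon).$$
Iterating from $R(0)-R^*\le1$ proves the risk bound.

**Cost.** Step 4 involves $\widetilde O(\varepsilon^{-q})$ points, because $r\le q$. That call, the fits $g_k$, and the evaluations of $f_t$ on the sketches cost $\widetilde O(\varepsilon^{-aq})$.

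The sketches cost $\widetilde O(\varepsilon^{-1-r(a-1)})$. Evaluating $d_k$ on its sample costs $\widetilde O(N_k\eta_k^{-r(a-1)})$. Checking the endpoints $\eta_k=1$ and $\eta_k=\varepsilon$ bounds this by $\widetilde O(\varepsilon^{-1-q/2}+\varepsilon^{-1-r(a-1)})$.

By Proposition 1(b), compression costs $\widetilde O(\varepsilon^{-1-q/2-q(a-1)})$, which dominates all the other terms. Under Assumption C it costs $\widetilde O(\varepsilon^{-aq}+\varepsilon^{-1-aq/2})$, since $N_0\varepsilon^2\asymp\varepsilon^s$. It remains to check that
$$1+r(a-1)\le\max\{1+aq/2,\ aq\}.$$
For $q\ge1$ the left side is $a\le aq$. For $q<1$ it is $1+q(a-1)/(2-q)$. This is at most $1+aq/2$ when $aq\le2$, and at most $aq$ when $aq\ge2$. The sample count follows from $N_k\le N_0$ and Proposition 2. ∎

## 4 Lower bounds

### 4.1 Problem setting

A *black-box learner* knows the loss and the parameters in our assumptions, and reaches $\mathcal F$ only through the operations of Assumption B. It may be randomized and may choose its calls and evaluations adaptively. Its output is any linear combination of functions returned by the solver. For the linear loss, the output must take values in $[-1,1]$. This includes Algorithms 1 and 2, averaging, boosting and linear stacking.

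### 4.2 Main result and a consequence

**Theorem 3.** *Fix $q\in(0,2)$ and $a>1$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Consider a black-box learner with hard budget $T$ in either of these cases:*

*(a) the loss is linear and $T\le c\big(\varepsilon^{-2}+\varepsilon^{-aq}/\log^a(1/\varepsilon)\big)$;*

*(b) $\ell(y,t)=(y-t)^2/4$ and $T\le c\big(\varepsilon^{-1-aq/2}+\varepsilon^{-aq}\big)/\log^a(1/\varepsilon)$.*

*Then there are a class satisfying Assumptions A and C with $A=1$ and $\tau=\sqrt2$, an exact solver, and a distribution with labels $\pm1$, for which the excess risk exceeds $\varepsilon$ with probability at least $1/3$.*

Only the term $\varepsilon^{-1-aq/2}$ uses the charge for evaluations. The other terms hold even if evaluation is free.

The proof also shows that $\Omega(\varepsilon^{-2})$ samples are needed for the linear loss. Applying Theorem 1 to the largest affordable subsample therefore determines how far more data help.

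**Corollary 2.** *For the linear loss, over classes satisfying Assumptions A–C with fixed $A\geq 1$ and $\tau\ge\sqrt2$, the smallest excess risk that a black-box learner with $n$ samples and budget $T$ can guarantee with probability $4/5$ is, up to logarithmic factors,*
$$n^{-1/2}+T^{-1/2}+T^{-1/(aq)}.$$

At a fixed budget, data lower the risk at the full statistical rate well beyond $n=T^{1/a}$. They stop helping at about $n=T^{\min\{1,2/(aq)\}}$.

### 4.3 Proof of Theorem 3

After halving $c$, it suffices to prove the bound for each summand separately.

For the term $\varepsilon^{-2}$, take the constant functions with values in $[-c_0,c_0]$. This class satisfies the assumptions when $c_0=c_0(q)$ is small. Let $\mathbb Ey=\pm4\varepsilon/c_0$. Excess risk at most $\varepsilon$ identifies the sign of the mean. By Pinsker's inequality, every test based on $O(c\varepsilon^{-2})$ samples errs with probability at least $1/3$ under one of the two laws, provided $c$ is small.

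For the other terms we hide the useful functions behind decoys that can answer every small call.

**The construction.** Fix a small $\delta$ and $b\in\{1,\delta\}$. Put
$$d=\lfloor c_1\delta^{-q}\rfloor,\qquad N=\lceil\delta^{-20}\rceil,\qquad m_*=\lfloor d/(256\log N)\rfloor,$$
where $c_1=c_1(q)$ is small. Draw $\vartheta\sim N(0,b^2I_d/d)$. Independently for $x\in\{1,\dots,N\}$, draw a random sign $y_x$ and vectors $\omega_x,\zeta_x\sim N(0,I_d)$, and set $\varphi_x=y_x\vartheta+\zeta_x$. Let $P$ be uniform on the pairs $(x,y_x)$, and let
$$f_{u,v}(x)=\langle u,\omega_x\rangle+\langle v,\varphi_x\rangle,\qquad \mathcal F=\{f_{u,v}:\ \|u\|_2/4+\|v\|_2\le\delta\}.$$

Let $\mathcal E$ be the event that:

1. $0.9b\le\|\vartheta\|_2\le1.1b$;
2. for every nonempty set $S$ of at most $m_*$ points, the matrices with rows $(\omega_x)_{x\in S}$ and $(\varphi_x)_{x\in S}$ have all singular values in $[\sqrt d/2,2\sqrt d]$;
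3. the second moment matrix of $(y_x,\omega_x,\zeta_x)$ under $P$ is within $\delta^3$ of the identity in operator norm.

Then $\mathbb P(\mathcal E)\to1$ as $\delta\to0$. Items 1 and 3 are standard concentration bounds [21]. For item 2, the singular values of an $m\times d$ Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ except with probability $2e^{-t^2/2}$. Take $t=\sqrt d/8$ and a union bound over at most $N^{m_*}$ sets. The term involving $\vartheta$ changes the matrix by at most $1.1\sqrt{m_*}=o(\sqrt d)$ in norm.

**The assumptions hold on $\mathcal E$.** Item 2 gives $|f|\le8\delta\sqrt d\le1$. In any $L_2(Q)$, the class has dimension at most $2d$ and Gaussian width at most $K\delta\sqrt d$. By Sudakov's inequality, its packing entropy at scale $t\ge\delta$ is at most
$$K\delta^2d/t^2\le Kc_1t^{-q}.$$
For $t<\delta$, a volume bound gives $Kd+2d\log(3\delta/t)\le Kc_1t^{-q}$. So $A=1$ is valid for small $c_1$. The dual norm is the maximum of two Hilbert seminorms, which gives $\tau=\sqrt2$.

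**The solver.** On a call of size at most $m_*$, it returns the minimizer of least Euclidean norm among feasible pairs with $v=0$. On a larger call, it returns the minimizer of least norm among all feasible pairs.

This rule is defined for every realization, and it is exact on $\mathcal E$. Indeed, by item 2, on any set of at most $m_*$ points $f_{0,v}$ agrees with some $f_{u',0}$ with $\|u'\|_2\le4\|v\|_2$. Thus a feasible $f_{u,v}$ agrees there with the feasible function $f_{u+u',0}$.

Give the learner all $y_x$ and $\omega_x$ for free. Its output has the form $f_{u,v}$, possibly with an infeasible pair. For the squared loss, item 3 gives
$$4R(f_{u,v})=(1\pm\delta^3)\big[(1-\langle v,\vartheta\rangle)^2+\|u\|_2^2+\|v\|_2^2\big]. \tag{4}$$

**The term $\varepsilon^{-aq}$.** Take $b=1$ and $\delta=10\varepsilon$. If $T\le m_*^a$, no large call is affordable, so the output has $v=0$. Compare it on $\mathcal E$ with the functions $f_{0,\pm\delta\vartheta/\|\vartheta\|_2}$.

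For the linear loss, boundedness and item 3 give $\|u\|_2\le2$ and $R(\hat f)\ge-2\delta^3$, while $R^*\le-0.8\delta$. For the squared loss, (4) gives $4R(\hat f)\ge1-\delta^3$ and $4R^*\le1-1.7\delta$. In both cases the excess risk exceeds $\varepsilon$. Finally, $m_*^a\asymp\varepsilon^{-aq}/\log^a(1/\varepsilon)$.

**The term $\varepsilon^{-1-aq/2}$.** Take $b=\delta=\sqrt{10\varepsilon}$. The same comparator gives $4R^*\le1-0.7\delta^2$ on $\mathcal E$.

Call a point *exposed* if it occurs in a large call, or if the output of a large call is evaluated there. Each exposure costs at least $m_*^{a-1}$. Suppose that
$$T\le m_*^{a-1}d/(100\delta^2)\asymp\varepsilon^{-1-aq/2}/\log^{a-1}(1/\varepsilon).$$
Then at most $k=\lfloor d/(100\delta^2)\rfloor$ points are exposed. Reveal $\varphi_x$ at each exposure, and expose further points at the end to bring the total to $k$.

All answers, and the output vector $v$, are determined by the revealed vectors, the free information and the learner's randomness. Each newly revealed $y_x\varphi_x$ is an independent $N(\vartheta,I_d)$ observation, however $x$ was chosen. So the posterior of $\vartheta$ is Gaussian, with covariance at most $\delta^2I_d/d$ and a mean $\bar\vartheta$ satisfying
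$$\mathbb E\|\bar\vartheta\|_2^2\le k\delta^4/d\le\delta^2/100.$$

Put $\varrho=\langle v/\|v\|_2,\vartheta\rangle$, with $\varrho=0$ if $v=0$. Then $\mathbb E\varrho^2\le\delta^2/100+\delta^2/d\le\delta^2/50$. Hence $\varrho^2\le\delta^2/5$ with probability at least $0.9$. Since $(1-t\varrho)^2+t^2\ge1-\varrho^2$ for all $t$, equation (4) then gives $4R(\hat f)\ge1-\delta^2/4$ on $\mathcal E$. The excess risk is at least $0.45\,\delta^2/4>\varepsilon$.

In both cases, with probability at least $0.9-o(1)$, the event $\mathcal E$ holds and the learner fails. Averaging gives a fixed instance in $\mathcal E$ on which it fails with probability at least $1/3$. ∎

## 5 Discussion

The number of samples that a class can use within a budget is not fixed by the running time of its solver. For the losses studied here and classes of type 2, the optimal risk follows from that running time and the entropy through (1). The penalties in budgeted oracle inequalities can be lowered accordingly.

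The results have three limits. The lower bounds concern black-box access, and a method that exploits the explicit structure of a particular class may be faster. Without type 2, our bounds match only for the linear loss with $aq+q(1-q/2)\le2$, and we do not know whether the extra cost elsewhere is necessary. Finally, the method does not cover general nonsmooth losses, or nonconvex classes without a solver for their convex hull. It would be interesting to know what replaces (1) in those settings.

## Appendix A. Auxiliary results for Theorem 1

**Proof of Lemma 1.** Put $v_i=u_i\hat f(x_i)$. First-order optimality in (2) says that $\rho(f)\le\rho(\hat f)$ for all $f\in\mathcal F$. Since $\chi_i(\xi_i-v_i)\ge0$ and $\mathcal F$ is symmetric,
$$\|\rho\|=\langle\chi,v\rangle\le\langle\chi,\xi\rangle\le\|\xi\|_1.$$
This proves item 2.

Let $\xi',v',\chi'$ correspond to another noise vector. The two optimality conditions give $\langle\chi-\chi',v-v'\rangle\ge0$. Since $\psi$ is nondecreasing and $(4\delta)^{-1}$-Lipschitz,
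$$4\delta\|\chi-\chi'\|_2^2\le\langle\chi-\chi',(\xi-v)-(\xi'-v')\rangle\le\langle\chi-\chi',\xi-\xi'\rangle.$$
Thus $\chi$ does not depend on the choice of minimizer, and it is an $8$-Lipschitz function of the standard Gaussian vector $\xi/(32\delta)$. It is odd because $\Psi$ is even and $\mathcal F$ is symmetric. Gaussian concentration gives item 3.

For item 1, fix a $\delta$-net for the uniform measure on the batch, and let $g$ be the net point nearest to $\hat f$. At most $m/16$ indices have $|\hat f(x_i)-g(x_i)|>4\delta$. If at least $m/2$ indices have $|\chi_i|<1$, then at least $7m/16$ indices have $|\xi_i-u_ig(x_i)|\le8\delta$.

For fixed $g$ these events are independent, and each has probability at most $1/(2\sqrt{2\pi})<1/5$. By Hoeffding's inequality and a union bound, the probability that some net point has $7m/16$ such indices is at most
$$\exp\big(H(\delta)-2(7/16-1/5)^2m\big)\le e^{-m/20}<1/2.$$
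So with probability at least $1/2$, at least $m/2$ coordinates have $|\chi_i|=1$. ∎

**Proof of Lemma 2.** The bound $32\delta k$ follows from the triangle inequality. The $\rho_b$ are independent and symmetric, so we may multiply them by independent random signs. Also
$$\Big(\sum_b\mathbb E\|\rho_b\|^2\Big)^{1/2}\le32\delta\sqrt{mk}\le K\delta^s\sqrt k.$$
Under Assumption C this completes the proof.

Otherwise let $X_f=\sum_b\rho_b(f)$, and let $Q$ be uniform on the $k$ points. Over a $u$-net in $L_2(Q)$, the maximal inequality for random signs gives
$$\mathbb E\max|X_f|\le K\delta^s\sqrt{kH(u)}.$$
By item 3 of Lemma 1, $X$ has sub-Gaussian increments for the metric $8\sqrt k\,\|f-g\|_{L_2(Q)}$. Dudley's bound [20, Corollary 2.2.8] gives
$$\mathbb E\sup_{\|f-g\|_{L_2(Q)}\le u}|X_f-X_g|\le K\sqrt k\int_0^u\sqrt{H(t)}\,dt\le Ku^s\sqrt k.$$
At $u=\delta^s$, both bounds are $K\delta^{s^2}\sqrt k$. ∎

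## Appendix B. Auxiliary results for Theorem 2

**Proof of Lemma 3.** We use offset symmetrization [12]. By symmetry of $\mathcal F$ we may drop the absolute value. Put $g=dh/2$ and $\tilde g=g-cg^2/4$. Then $Pg^2\le Ph^2$, $\tilde g^2\le2g^2$, and
$$(P-P_N)g-\frac c2Pg^2=(P-P_N)\tilde g-\frac c4(P+P_N)g^2.$$
Introducing a ghost sample bounds the expectation in the lemma by
$$4\,\mathbb E\sup_h\frac1N\sum_i\Big(\epsilon_i\tilde g(z_i)-\frac c8\tilde g(z_i)^2\Big).$$

Let $V=P_Nd^2$. The supremum vanishes if $V=0$. Otherwise, a $\delta$-net of $\mathcal F$ for the probability measure with density $d^2/V$ relative to $P_N$ gives a $\delta\sqrt V$-net of the functions $\tilde g$ in $L_2(P_N)$.

Replacing $\tilde g$ by its nearest net point costs $K\delta^s\sqrt{V/N}$ in the linear term, by Dudley's bound. It costs at most $c\delta^2V/8$ in the quadratic term, once the coefficient is reduced to $c/16$.

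For a fixed vector $v$, the quantity $\exp\{\frac c8\sum_i(\epsilon_iv_i-\frac c{16}v_i^2)\}$ has expectation at most $1$. So the expected maximum over the net is at most $8H(\delta)/(cN)$. To finish, use $2\delta^s\sqrt{V/N}\le\delta^{-q}/N+\delta^2V$ and take expectations. ∎

**Proof of Proposition 2.** We repeatedly discard points of low leverage, as in matrix approximation [7]. The leverages are the diagonal entries of the average Jacobian of least squares over $\mathcal F$, whose trace is the usual degrees of freedom [13].

Let $L=\lceil K\log(2/\eta)\rceil$ with $K$ sufficiently large. Define
$$n_0=\lceil L^4/\eta\rceil,\qquad \lambda=L^{-4},\qquad \delta^2H(\delta)=\eta L^{-21},\qquad m=4\lceil L^9H(\delta)\rceil.$$
Then $m=\widetilde O(\eta^{-q/(2-q)})$ and $\log n_0\le L/100$.

*Initial sample.* Let $Q^{(0)}=P_{n_0}$. Theorem 1 of [18], applied to the loss $t^2$, shows that with probability at least $1-1/n_0$, every $h\in\mathcal F$ satisfies
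$$Ph^2\le2Q^{(0)}h^2+K\big(\mathfrak R^2\log^3n_0+n_0^{-1}\log n_0\big).$$
Here $\mathfrak R$ is the worst-case Rademacher complexity on $n_0$ points, which is at most $K/\sqrt{n_0}$ by Assumption A. Therefore
$$\mathbb E\sup_{h\in\mathcal F}\{Ph^2-2Q^{(0)}h^2\}\le\eta/4. \tag{5}$$

*Linearizing a batch.* Take $m$ points with weights $w_i>0$ and total weight $W$. Let
$$\mathcal V=\{(\sqrt{w_i}\,h(x_i))_{i\le m}:h\in\mathcal F\}.$$
The Euclidean projection $\Pi$ onto $\mathcal V$ takes one solver call. Let $\xi\sim N(0,\sigma^2I_m)$ with $\sigma^2=L^9\delta^2W/m$. By Stein's identity,
$$M:=\sigma^{-2}\,\mathbb E[\xi\,\Pi(\xi)^\top]=\mathbb E\nabla\Pi(\xi).$$
Since $\Pi$ is the $1$-Lipschitz gradient of a convex function, $M$ is symmetric and $0\preceq M\preceq I$. We claim that
$$\operatorname{tr}M\le\lambda m/8,\qquad \|(I-M)v\|_2\le\sigma m\quad\text{for all }v\in\mathcal V. \tag{6}$$

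For the first bound, take a net of $\mathcal V$ of radius $\delta\sqrt W$ and size at most $e^{H(\delta)}$. Let $Y$ be the maximum of $|\langle\xi,v\rangle|/\|v\|_2$ over its nonzero points, or $0$ if there are none. Then $\mathbb EY^2\le K\sigma^2H(\delta)$, and both $Y$ and $\|\Pi(\xi)\|_2$ are at most $\|\xi\|_2$. Approximating $\Pi(\xi)$ by a net point gives
$$\langle\xi,\Pi(\xi)\rangle\le(Y+2\delta\sqrt W)\|\xi\|_2.$$
Taking expectations,
$$\operatorname{tr}M\le K\sqrt{mH(\delta)}+2\delta\sqrt{Wm}/\sigma\le KL^{-9/2}m\le\lambda m/8.$$

For the second bound, optimality of the projection and symmetry of $\mathcal V$ give
$$|\langle\xi-\Pi(\xi),v\rangle|\le\langle\xi-\Pi(\xi),\Pi(\xi)\rangle\le\|\xi\|_2^2/4.$$
Moreover, $\mathbb E[\xi\langle\xi-\Pi(\xi),v\rangle]=\sigma^2(I-M)v$. Bessel's inequality for the orthonormal variables $\xi_i/\sigma$ now yields
$$\sigma\|(I-M)v\|_2\le\tfrac14(\mathbb E\|\xi\|_2^4)^{1/2}\le\sigma^2m.$$

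*Thinning a batch.* The variables $\xi_i/\sigma$ and $\Pi_i(\xi)/\sigma$ are centered and $1$-sub-Gaussian, because $\Pi$ is odd and $1$-Lipschitz. Their product is sub-exponential with mean $M_{ii}$. Average it over $L^{10}$ independent calls. By Bernstein's inequality, all $m$ estimates are accurate to $\lambda/4$ except with probability $me^{-L}$.

By (6), at least half of the indices have $M_{ii}\le\lambda/4$. So when the estimates are accurate, the $m/2$ indices with the smallest estimates all have $M_{ii}\le\lambda$.

Pair these $m/2$ indices. In each pair, delete one point at random and double the weight of the other. This removes $m/4$ points and is unbiased, whether or not the estimates are accurate. It changes $\sum_iw_ih(x_i)^2$ by $v^\top Sv$, where $v\in\mathcal V$ represents $h$, and $S$ is diagonal with opposite random signs on each pair and zeros elsewhere.

Let $b_i$ be the $i$th column of $M$. Then $MSM$ is a sum over pairs of independent terms $\pm(b_ib_i^\top-b_jb_j^\top)$. For the paired indices $\|b_i\|_2^2\le M_{ii}\le\lambda$, so the sum of the squares of these terms is at most $2\lambda M^2\preceq2\lambda I$. The matrix Rademacher inequality [19, Theorem 4.1] gives
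$$\mathbb P(\|MSM\|_{\rm op}>1/L)\le2m\exp(-L^{-2}/(4\lambda))\le me^{-L}.$$
Outside the two failure events, (6) shows that every $v\in\mathcal V$ satisfies
$$|v^\top Sv|\le\frac{\|v\|_2^2}L+2\|v\|_2\|(I-M)v\|_2\le\frac{2\|v\|_2^2}L+L\sigma^2m^2\le\frac{2\|v\|_2^2}L+\frac{8\eta W}{L^2}. \tag{7}$$

*Iteration.* While at least $m$ points remain, form as many disjoint batches as possible and thin each one. A round removes at least an eighth of the points. So there are at most $L/4$ rounds, and they process at most $8n_0$ points in total. Let $Q^{(t)}$ be the measure after $t$ rounds, and let $Q$ be the last one. Each is unbiased, so its total mass $W_t$ has mean $1$.

The total failure probability is at most $16n_0e^{-L}\le\eta/4$, and $\Delta(Q)\le1$ always. When no failure occurs, summing (7) over batches gives
$$Q^{(t+1)}h^2\ge(1-2/L)\,Q^{(t)}h^2-8\eta W_t/L^2.$$
Since $(1-2/L)^{L/4}\ge1/2$, it follows that
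$$Q^{(0)}h^2\le2Qh^2+16\eta L^{-2}\sum_tW_t\qquad\text{for all }h\in\mathcal F.$$
Together with (5), this gives $\mathbb E\Delta(Q)\le\eta/4+\eta/4+8\eta/L\le\eta$.

The support of $Q$ has at most $\min\{m,n_0\}=\widetilde O(\eta^{-r})$ points. Calls are made only if $m\le n_0$, so the cost is $\widetilde O(n_0\min\{m,n_0\}^{a-1})=\widetilde O(\eta^{-1-r(a-1)})$. ∎
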